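# THE PRICE OF CONVEX HULLS IN THE K NEAREST DEPTH NEIGHBOURS METHOD

Claude

*Autonomous unpublished manuscript*

The $k$ nearest depth neighbours (kNDN) classifier assigns a point to the group in which its depth neighbourhood has the smallest volume. Its Bayes optimality was proved for exact volumes, but it is implemented with convex hulls. We determine the cost of this replacement for two normal groups in $\mathbb R^d$ with a common covariance matrix and unequal priors, using the one-sided neighbourhoods of the optimality theorem. Let $d\ge4$, and let the sample size $n$ be large and at least exponential in $d$, with any fixed base above one. Then the excess risk is at least $c\,n^{-4/(d+1)}$ for every $k\le cn$, with $c$ independent of $d$. For $d\ge30$ this rate is attained, again with a dimension-free constant. If $d\to\infty$, $n^{-2/(d+1)}\to\varepsilon_\infty<1$ and $k=o(n/\sqrt d)$, the classifier acts as the Bayes rule with the priors raised to the power $(1-2\varepsilon_\infty)/(1-\varepsilon_\infty)$. Thus it can reverse the priors and be worse than a coin toss. The results hold for the population depth, and for the sample Mahalanobis and projection depths when $d\ge12$ and $k\ge n^{2/3}$.

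*Keywords:* Bayes classifier, data depth, $k$ nearest depth neighbours, lower bound, random polytope

*Classification:* 62H30, 62G20, 60D05

## 1. INTRODUCTION

An elliptically symmetric unimodal density is a function of data depth. Once its contours are known, estimating it is a one-dimensional problem. This suggests that a depth-based classifier could escape the curse of dimensionality.

Fraiman, Liu and Meloche [6] estimated densities from neighbourhoods formed by points of similar depth. Vencálek and Hlubinka [13] built the kNDN classifier on this idea. Unlike the maximal depth classifier [7], it is designed to respect unequal priors. Theorem 3.2 of [13] shows that, for elliptical groups in a fixed dimension, the exact volumes of the neighbourhoods asymptotically reproduce the Bayes rule. In the implementation these volumes are estimated by convex hulls, and the resulting error is not quantified.

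Two lines of work bear on this error. Xu and Samworth [15] estimate a log-concave density with known homothetic contours at the dimension-free squared Hellinger rate $n^{-4/5}$. On the other hand, a convex hull needs about $d^{d/2}$ points to fill a ball [2, 10], and Bonnet, Kabluchko and Turchi [3] found the exact shape of that transition. Neither result decides how kNDN behaves. The classifier compares small *increments* of two hull volumes, so errors common to both groups cancel.

We show that the cancellation is substantial but incomplete. For two shifted normal groups with unequal priors and at least exponentially many observations, what remains is an excess risk of order at least $n^{-4/(d+1)}$, uniformly in $d\ge4$. The order is exact for $d\ge30$ and a suitable $k$. It is close to the rate $n^{-4/(d+4)}$ known for the classical nearest neighbour rule under smoothness conditions [8]. We also find the limiting classifier in high dimensions.

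Section 2 defines the classifier and the model. The results are stated in Section 3 and illustrated in Section 4. All proofs are in the Appendix.

## 2. THE CLASSIFIER AND THE MODEL

Fix $\Delta>0$ and priors $\pi_1>\pi_2>0$, and put $\tau=\log(\pi_1/\pi_2)$. The groups are
$$P_1=N_d(0,I_d),\qquad P_2=N_d(\Delta e_1,I_d),$$
with densities $f_1,f_2$. For $\Delta=1$ this is Example 1 in Section 4.3 of [13], with the priors made unequal. By affine invariance, any other common covariance matrix gives the same results. The training samples are independent, with sizes $n_1+n_2=n$ and $|n_i-\pi_in|\le1$.

The Bayes rule chooses group 1 when
$$Q(x)=\log\frac{\pi_1f_1(x)}{\pi_2f_2(x)}=\tau+\Delta^2/2-\Delta x_1$$
is positive. Its misclassification probability is denoted by $R^*$.

Order the $i$th sample by decreasing depth, breaking ties by index. Let $j_i(x)$ be the number of its points deeper than $x$. Let $H_{i,j}$ be the convex hull of the first $j$ points, or of all of them if $j>n_i$. As in Theorem 3.2 of [13], the neighbours of $x$ are the $k$ points that follow it. With $\lambda_d$ denoting Lebesgue measure, put
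$$\widehat V_i(x)=\lambda_d(H_{i,j_i(x)+k})-\lambda_d(H_{i,j_i(x)}),\qquad \widehat c(x)=\arg\min_i\widehat V_i(x).\tag{1}$$
It is recommended in [13] to include $x$ in its neighbourhood. All our results hold both for (1) and with $x$ added to the outer hull. We write $R_{n,k}$ for the misclassification probability of $\widehat c$, averaged over the training set.

The basic parameter is
$$\varepsilon=n^{-2/(d+1)}.$$
Fix any $\varepsilon_0\in(0,1)$ and assume:

(A1) $d\ge4$ and $\varepsilon\le\varepsilon_0$.

(A2) Either the ordering is by the population Mahalanobis distance, or $d\ge12$, $k\ge n^{2/3}$ and it is by the sample Mahalanobis depth or the sample projection depth (with median and MAD).

The first option in (A2) is the ordering used in the theorem of [13]. It is also the ordering by the population halfspace or projection depth.

## 3. LIMITS OF CLASSIFICATION USING CONVEX HULLS

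### 3.1. The rate of convergence

**Theorem 3.1.** There are constants $c,C>0$, depending only on $\Delta,\pi_1,\varepsilon_0$, such that the following holds under (A1–A2).

(i) If $n\ge1/c$ and $1\le k\le cn$, then
$$R_{n,k}-R^*\ge c\,n^{-4/(d+1)}.$$

(ii) If $d\ge30$ and $k=\lceil n^{2/3}\rceil$, then
$$R_{n,k}-R^*\le C\,n^{-4/(d+1)}.$$

In the range of (i), an excess risk of at most $\delta$ therefore requires $n\ge(c/\delta)^{(d+1)/4}$. For $d\ge30$, only the constant $c$ in this bound can be improved.

### 3.2. Distortion of the priors

Let $V_i(x)$ be the exact volume considered in [13]. It is the volume of the population Mahalanobis shell between $x$ and its $k$th neighbour in the population ordering.

**Theorem 3.2.** Assume (A2). Let $d\to\infty$, $\varepsilon\to\varepsilon_\infty\in[0,1)$ and $k\sqrt d/n\to0$, and put
$$\theta=\frac{1-2\varepsilon_\infty}{1-\varepsilon_\infty}.$$
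For a new observation $X$, with probability tending to one,
$$\widehat c(X)=\arg\max_i\pi_i^{\theta}f_i(X).$$
Consequently, with $\Phi$ the standard normal distribution function,
$$R_{n,k}\to\pi_1\Phi\Big(-\frac\Delta2-\frac{\theta\tau}\Delta\Big)+\pi_2\Phi\Big(-\frac\Delta2+\frac{\theta\tau}\Delta\Big).\tag{2}$$
The limit equals $R^*$ if and only if $(\log n)/d\to\infty$. Moreover, if $d\varepsilon\to\infty$, then $\widehat V_i(X)/V_i(X)\to0$ in probability.

Informally, the hull reports only a fraction of about $(1-n_i^{-2/d})^{d/2}$ of the volume of the shell. The logarithmic derivative of this fraction in $n_i$ is about $\varepsilon/(1-\varepsilon)$. The larger group loses less volume, and (1) penalises it for that.

When $1\ll n^{2/d}\ll d$, both estimated volumes are vanishing fractions of the true ones, and yet the classifier is consistent. Consistent volume estimation, which is assumed in [13], is thus not necessary.

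The exponential requirement disappears if the hulls are removed.

**Proposition 3.3.** Let $d\ge4$ vary arbitrarily with $n$. If $k\to\infty$ and $k\sqrt d/n\to0$, then the misclassification probability of $\arg\min_iV_i(x)$ tends to $R^*$.

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (2). Always choosing the larger group would give the error $0.2$.

| $\lim n^{1/d}$ | $\infty$ | $2$ | $\sqrt2$ | $\sqrt{3/2}$ | $\downarrow1$ |
|---|---|---|---|---|---|
| $\theta$ | $1$ | $2/3$ | $0$ | $-1$ | $\to-\infty$ |
| limiting error | 0.186 | 0.195 | 0.309 | 0.656 | $\to0.8$ |

**Tab. 1.** The limit (2) for $\Delta=1$ and $\pi_1=0.8$.

At $n=2^{d/2}$ the limit is the maximal depth classifier, which ignores the priors. For smaller exponential sample sizes the priors are reversed.

## 5. CONCLUDING REMARKS

In this model, with the population ordering, exact volumes give consistency as soon as $n\gg\sqrt d$. With convex hulls, no fixed exponential growth of $n$ suffices, whatever $k=o(n)$ is chosen. The choice of volume estimator, treated in [13] as a practical issue, therefore decides whether the method escapes the curse of dimensionality.

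We have not treated subexponential sample sizes, two-sided neighbourhoods, data-dependent $k$, or a separate rule for outsiders. We do not claim that the lower bound is sharp for $d<30$.

## APPENDIX

We first show that a difference in means forces errors in a comparison.

**Lemma A.1.** Let $(\xi_s)$ and $(\eta_t)$, $s,t\in[0,1]$, be two independent measurable families of nonnegative random variables with second moments at most one. Suppose that $|\mathrm E\xi_s-\mathrm E\eta_s|\ge\delta$ for all $s$. Put $p(s,t)=\mathrm P((\xi_s-\eta_t)(s-t)<0)$. Then, for an absolute constant $c>0$,
$$L:=\iint|s-t|\,p(s,t)\,ds\,dt\ge c\delta^2.$$

**Proof.** Put $\varphi_s(z)=\int_0^1\mathrm P((z-\eta_t)(s-t)<0)\,dt$. Inserting the weight $|s-t|$ gives an integral of at least $\varphi_s(z)^2/4$. Hence $\int\mathrm E\varphi_s(\xi_s)^2ds\le4L$.

Let $\eta'$ be an independent copy of $\eta$. For $t<t'$ with midpoint $s$,
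$$\mathrm P(\eta_t>\eta'_{t'})\le p(s,t)+p(s,t').$$
So the analogue of $L$ for $(\eta',\eta)$ is at most $8L$, and $\int\mathrm E\varphi_s(\eta_s)^2ds\le32L$.

Let $q$ be the quantile function of $\eta_U$, with $U$ uniform and independent. Then $q(3/4)\le2$. By the Hardy–Littlewood maximal inequality, at least half of the points $s\in[3/8,5/8]$ satisfy
$$q(s+e)-q(s-e)\le Ce\quad\text{for all }0<e\le1/8.$$
Choose such an $s$ with $\mathrm E\varphi_s(\xi_s)^2+\mathrm E\varphi_s(\eta_s)^2\le CL$.

If $z\notin[q(s-e),q(s+e)]$, then $\varphi_s(z)\ge e$. Treating $\varphi_s(z)<1/8$ and $\varphi_s(z)\ge1/8$ separately, we get $|z-q(s)|\le C(1+z)\varphi_s(z)$ for $z\ge0$. By the Cauchy–Schwarz inequality, $\mathrm E\xi_s$ and $\mathrm E\eta_s$ are both within $C\sqrt L$ of $q(s)$. □

### Notation for one sample

Assume (A1), so that $d\le C\log n$, and let $n$ be large. Constants depend only on $\Delta,\pi_1,\varepsilon_0$ and the number $M$ below, unless $d$ is declared fixed. The symbol $\widetilde O$ hides powers of $\log n$. Put $\ell=(\log n)^3$, and call a quantity *negligible* if it is $O(e^{-c\ell})$.

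Consider a sample of size $N\asymp n$ from $P=N_d(0,I_d)$. Let $\kappa_j$ be the volume of the unit $j$-ball and $\chi$ the $\chi_d^2$ density. For a squared radius $a=r^2$, put
$$m=\frac{d+1}2,\quad\alpha=\frac a{d+1},\quad f=f(a)=(2\pi)^{-d/2}e^{-a/2},\quad s^{-m}=\frac{Nf\kappa_{d-1}r^d}{d+1}.$$
Stirling's formula gives
$$s^{-m}\asymp\frac{Na\chi(a)}{d^{3/2}},\qquad s\le C\varepsilon e^\alpha(1+1/\alpha),\qquad\chi(a)\asymp d^{-1/2}(a/d)^{d/2-1}e^{(d-a)/2}.\tag{3}$$

Call $a$ *regular* if $\max(1,\alpha)\,s\,\ell^{1/m}\le1-c_0$, where $c_0=(1-\varepsilon_0)/2$. We use two ranges of $a$.

- The *central range* is $|a-d|\le M\sqrt d$, $a\ge1/M$, for a fixed $M$. Here $s^{-m}\asymp n/d$. Thus $s\asymp\varepsilon$, and $s\sim\varepsilon$ if $d\to\infty$.
- The *wide range* is $\varepsilon^{1/6}\le\alpha\le\frac16\log(1/\varepsilon)$. It is used only for $d\ge30$ and small $\varepsilon$. Here $s\le C\varepsilon^{5/6}$ and $\chi(a)\ge cd^{-1/2}n^{-1/6}$.

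Both ranges are regular. Indeed, $(Cd\ell)^{1/m}=\varepsilon^{-o(1)}$, and in the central range either $d$ is large and $\alpha$ is near one, or $\varepsilon$ is small.

Fix $y$ with $\|y\|=r$. Take $N-1$ independent points from $P$ and form the hull of those with norm at most $r$. Let $D=D(a)$ be the volume that $y$ adds to this hull.

### The volume added by one point

The facet method used next is classical [1, 5, 9]. A reduction to a gamma integral also appears in [3].

**Lemma A.2.** For regular $a$,
$$Nf\,\mathrm ED=(1+\widetilde O(1/n))\Lambda(N,a),$$
where $\Lambda$ is smooth, $C^{-d}\le\Lambda\le C$, and
$$\frac{\partial\log\Lambda}{\partial\log N}=O((1+\alpha)s),\qquad\frac{\partial\log\Lambda}{\partial a}=\frac{d-a}{2a}\,\frac{\partial\log\Lambda}{\partial\log N}+O(s/d).\tag{4}$$
Uniformly in the central range:

(i) If $d\to\infty$, then $\partial\log\Lambda/\partial\log N\sim\varepsilon/(1-\varepsilon)$. If also $d\varepsilon\to\infty$, then $\Lambda\to0$.

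(ii) If $d$ is fixed, then $\log\Lambda\sim-\gamma_d\,s\,(d(d-1)+2a)$ with $\gamma_d>0$.

**Proof.**

*Step 1: facets.* For a unit vector $u$, consider the cap $\mathcal C=\{z:\|z\|\le r,\ u^Tz>h\}$. Put $G=P(\mathcal C)$ and $T=NG$.

A *facet* $F$ will mean a simplex spanned by $d$ of the points in the ball, lying in a hyperplane $u^Tz=h$ with $u^Ty>h$, whose cap contains none of the $N-1$ points. Write $|F|$ for its $(d-1)$-volume. The simplices $\operatorname{conv}(F,y)$ have disjoint interiors and volumes $W(F)=|F|(u^Ty-h)/d$. Moreover, $D=\sum_FW(F)$.

A facet with $T>\ell$ exists with probability at most $N^d(1-\ell/N)^{N-1-d}$, which is negligible. Also $D\le\kappa_dr^d\le1/f$. Such facets contribute negligibly to any fixed moment of $NfD$, and we discard them from now on.

*Step 2: an integral formula.* For $h>0$ put $w=1-h^2/r^2$ and $v=\alpha w$. Let $\xi\sim\mathrm{Beta}(m,1)$ and $\zeta\sim\mathrm{Beta}(m-1,2)$. With $(b)_j$ the rising factorial, define
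$$J_b(v)=\sum_{j\ge0}\frac{(mv)^j}{(b)_j},\qquad g=\mathrm E\frac{J_m(v\xi)}{\sqrt{1-w\xi}},\qquad\psi=\mathrm E\frac2{\sqrt{1-w\zeta}\,(\sqrt{1-w\zeta}+\sqrt{1-w})}.$$
Note that $g,\psi\ge1$ and $J_{m+1}(v)=\mathrm EJ_m(v\xi)$.

Let $p=-dG/dh$ be the integral of the normal density over the base of the cap. Let $\sigma^2$ be the variance of one coordinate within the base, under the normalised density. Polar coordinates give
$$p=f\kappa_{d-1}(r^2w)^{m-1}J_m(v),\qquad\sigma^2=\frac{r^2w\,J_{m+1}(v)}{(d+1)J_m(v)},$$
$$T=(w/s)^mg,\qquad\int_{S^{d-1}}(u^Ty-h)_+\,du=\frac{\kappa_{d-1}rw^m\psi}{d+1}.\tag{5}$$
By regularity and monotonicity in $h$, the condition $T\le\ell$ implies $h>0$ and $w,v\le1-c_0$. On this square $J_m,J_{m+1},g,\psi$ have $C^2$ norms bounded uniformly in $d$.

Take independent points $z_1,\dots,z_d$ of the base, in centred coordinates, and let $F$ be their hull. The vectors $(1,z_j/\sigma)$ have identity second moment matrix and squared length at most $Cd$. Their determinant has absolute value $(d-1)!\,|F|/\sigma^{d-1}$. Expressing it through successive distances to linear spans gives
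$$(d-1)!^2\,\mathrm E|F|^2=d!\,\sigma^{2(d-1)},\qquad\frac{\mathrm E(|F|^2\mid z_1,\dots,z_j)}{\mathrm E|F|^2}\le(Cd)^j\frac{(d-j)!}{d!}.\tag{6}$$

The affine Blaschke–Petkantschin formula [12, Theorem 7.2.7] replaces integration over $d$ points by integration over their hyperplane and their positions in it, with Jacobian $(d-1)!\,|F|$. Hence the expected weight of the facets in $du\,dh$ is
$$\binom{N-1}d(1-G)^{N-1-d}p^d\sigma^{2(d-1)}(u^Ty-h)_+\,du\,dh.\tag{7}$$
Integrate over $u$, insert (5), and substitute $T$ for $h$. For $T\le\ell$ we have
$$\binom{N-1}dG^d(1-G)^{N-1-d}=(1+\widetilde O(1/n))\frac{T^de^{-T}}{d!}.$$
This gives the asserted formula for $\mathrm ED$, with
$$\Lambda=\int_0^\ell K\,\frac{T^de^{-T}}{d!}\,dT,\qquad K=\frac{J_{m+1}(v)^{d-1}\psi}{g^d}.$$
The number $\ell$ is held fixed when $\Lambda$ is differentiated.

*Step 3: estimates.* Since $\mathrm E(1-\xi)=1/(m+1)$, the function $g\sqrt{1-w}-J_{m+1}(v)$ has $C^2$ norm $O(1/d)$. Therefore
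$$\log K=(m-1)\log(1-w)+\mathcal R(w,v),\tag{8}$$
where $\mathcal R(0,0)=0$ and $\mathcal R$ has bounded $C^2$ norm. This proves the bounds on $\Lambda$.

Let $\langle\cdot\rangle$ denote the average over $(0,\ell)$ with weight $KT^de^{-T}$. By (8) and the gamma tail bound,
$$\big\langle(T+1/T)\,\mathbf 1\{T\notin[1,d^2]\}\big\rangle\le C^d/d!.\tag{9}$$
As $w=s(T/g)^{1/m}$, it follows that
$$\langle w\rangle\le Cs,\qquad\langle1/w\rangle\le C/s,\qquad\Big\langle\frac w{1-w}\Big\rangle\sim\frac s{1-s}\quad(d\to\infty).\tag{10}$$

Regard $w$ as a function of $s,\alpha,T$. Implicit differentiation gives $\partial\log w/\partial\log s=1+O(1/d)$ and $\partial\log w/\partial\alpha=O(w/d)$. By (8),
$$\frac{\partial\log\Lambda}{\partial\log s}=-m\Big\langle\frac w{1-w}\Big\rangle+O((1+\alpha)s),\qquad\frac{\partial\log\Lambda}{\partial\alpha}=O(s).$$
Since $s^{-m}$ is proportional to $Na^{d/2}e^{-a/2}$, we obtain (4) and the first part of (i). The second part follows from $K\le Ce^{-cds}$ for $T\ge1$.

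For fixed $d$, up to $O(w^2)$,
$$\log J_{m+1}=\frac{mv}{m+1},\qquad\log g=\frac{m(v+w/2)}{m+1},\qquad\log\psi=\frac{(2m-1)w}{2(m+1)}.$$
Thus
$$\log K=-\frac{d(d-1)+2a}{2(d+3)}\,w+O(w^2),$$
and $w=sT^{1/m}(1+O(w))$. Integration proves (ii). □

**Lemma A.3.** Uniformly over regular $a$, we have $\mathrm ED^2\le C(\mathrm ED)^2$. If $d\to\infty$, then $\operatorname{Var}D=o((\mathrm ED)^2)$.

**Proof.** Put $\bar D=\mathrm ED\ge C^{-d}/(Nf)$, and write $D^2=\sum W(F)W(F')$. Primes refer to $F'$.

*Step 1: caps of atypical size.* The cap of $F$ has angular radius $\arcsin\sqrt w$. Every cap containing $y$ with $T'\le T$ therefore lies in
$$\{z:\|z\|\le r,\ z^Ty\ge r^2(1-2w)\}.$$
This set lies in a cylinder of height $2rw$ and radius $2r\sqrt w$. By (5), the cylinder has volume at most $2^d(d+1)T/(Nf)\le C^dT\bar D$.

Hence $\mathrm ED^2\le C^d\langle T\rangle\bar D^2$, which settles bounded $d$. Let $d\to\infty$. The same bound and (9) show that the pairs with $\max(T,T')>d^2$ or $\min(T,T')<1$ contribute $o(\bar D^2)$.

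For the remaining pairs, $w,w'\sim s$, and $(s/w)^m$ and $(s/w')^m$ are bounded. All their simplices lie in one ellipsoid of volume at most $C^d\bar D$. Let $\gamma$ be the angle between $u$ and $u'$, and let $\eta>0$ be a small constant.

*Step 2: pairs with $\gamma\le\eta\sqrt s$, including $F=F'$.* Given $F$, all such $F'$ lie in the cap with axis $u$ and $w$-parameter $(1+2\eta)^2s$. By (5), this cap has probability at most $Ce^{2\eta d}/N$. Conditionally on the facet $F$, the other points are independent with law $P$ restricted to the complement of $\mathcal C$. By Chernoff's bound, the enlarged cap holds at most $e^{3\eta d}$ points, except with conditional probability at most $\exp(-e^{\eta d})$.

The hull of $j\ge2$ points of an ellipsoid occupies at most the fraction $(C\log j/d)^{d/2}$ of its volume. This follows from Urysohn's inequality; see also [2]. The pairs under consideration thus contribute at most
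$$\big((C\eta)^{d/2}+C^d\exp(-e^{\eta d})\big)\bar D^2,$$
with $C$ independent of $\eta$. Fix $\eta$ so small that this is $o(\bar D^2)$.

*Step 3: pairs with $\gamma>\eta\sqrt s$.* Both caps contain $y$, so $\gamma\le\pi-c$ and $\sin\gamma\ge c\sqrt s$. Their intersection lies in a cap with axis along $u+u'$ and height $\min(h,h')/\cos(\gamma/2)$. The $w$-parameter of that cap is at most
$$\max(w,w')-c_0\tan^2(\gamma/2)\le w_*:=(1-c)s.$$
In particular, $NP(\mathcal C\cap\mathcal C')\le Ce^{-cd}$.

Let $p_2$ be the integral of the normal density over the intersection of the two bases, divided by $\sin\gamma$. As in (5),
$$p_2\le\frac{Cf\kappa_{d-2}(r^2w_*)^{m-3/2}}{\sin\gamma},\qquad\frac{p_2}{Npp'}\le\frac{Cs^mw_*^{m-3/2}}{(ww')^{m-1}\sqrt s}\le Ce^{-cd}.$$

Consider pairs with $j<d$ common vertices. Apply the coarea formula to the $2d$ equations which place the vertices on the two hyperplanes. Their Jacobian in $(u,h,u',h')$ is $(d-1)!^2|F||F'|$. Their normal Jacobian in the vertices is $(\sin\gamma)^j$. So the density of the expected weight of these pairs is at most the product of two copies of (7) and the following factors:

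- $(1+o(1))\,(d!/(d-j)!)^2/(j!N^j)$, from the choice of vertices;
- $(p_2/(pp'))^j$, from the common vertices;
- $((Cd)^j(d-j)!/d!)^2$, from (6), after conditioning on the common vertices;
- $(1+o(1))\exp(NP(\mathcal C\cap\mathcal C'))$, from the emptiness of both caps.

Summing over $j$, the total factor is at most $(1+o(1))\exp(Cd^2e^{-cd})=1+o(1)$. Hence $\mathrm ED^2\le(1+o(1))\bar D^2$. □

### The estimated volume of a neighbourhood

Let $\|x\|^2=a$, and let $\widehat V$ be the statistic (1) for our sample. Define $a_t$ by $\int_a^{a_t}\chi=t$, and say that a point of squared norm $a_t$ has *level* $t$. Put
$$\rho(t)=\frac{\Lambda(N,a_t)}{f(a_t)},\qquad I=\int_0^{k/N}\rho(t)\,dt.$$
If $x$ is added to the outer hull, replace $k$ by $k+1$ in $I$ and in the formulae derived from it.

We have $(\log\rho)'=(\frac12+\partial_a\log\Lambda)/\chi(a_t)$. In the central range, for $t=o(1)$, this is $(1+o(1))/(2\chi(a))=O(\sqrt d)$ by (4). So for $k/n\to0$,
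$$I=\frac{k\Lambda(N,a)}{Nf(a)}\,\Psi(\omega),\qquad\Psi(\omega)=\frac{e^\omega-1}\omega,\qquad\omega\sim\frac k{2N\chi(a)},\tag{11}$$
$$I\ge c\,\rho(k/N)\min(k/N,d^{-1/2}).\tag{12}$$
In the wide range, for $|t|=O(n^{-1/3})$, (3) gives $|a_t-a|=\widetilde O(n^{-1/6})$. The point $a_t$ is then regular and $\partial_a\log\Lambda$ is bounded. So for $k=\lceil n^{2/3}\rceil$,
$$I=(1+\widetilde O(n^{-1/6}))\frac{k\Lambda(N,a)}{Nf(a)}.\tag{13}$$

**Lemma A.4.** Let $k/n\to0$. Under (A2), uniformly in the central range:

(a) $\mathrm E\widehat V=(1+o(\varepsilon))I$.

(b) If $k\sqrt d/n$ is bounded, then $\mathrm E\widehat V^2=O(I^2)$.

(c) If $d\to\infty$, then $\widehat V/I\to1$ in probability.

(d) If $k\ge n^{2/3}$, then $\|\widehat V/I-1\|_{L^2}=\widetilde O(n^{-1/6})$.

For $k=\lceil n^{2/3}\rceil$, (d) also holds uniformly in the wide range.

**Proof.** Each fixed moment of the volume of the hull of $x$ and the whole sample is at most a power of $n$, and $I\ge n^{-C}$. Events of negligible probability may therefore be discarded. In Steps 1 and 2 the ordering is the population one and $x$ is not added.

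*Step 1: the mean.* Let $S_t=\{z:a<\|z\|^2<a_t\}$. Let $Z_t$ count those of the $N-1$ points defining $D(a_t)$ that lie in $S_t$. Adding the neighbours one at a time gives
$$\mathrm E\widehat V=N\int_{t>0}\mathrm E\big[D(a_t)\mathbf 1\{Z_t<k\}\big]\,dt.$$
By Bernstein's inequality we may restrict to $Nt\le k+\ell^2\sqrt k$. Call the set $|Nt-k|\le\ell^2\sqrt k$ the *band*.

Condition on a facet $F$ of $D(a_t)$ with $\nu$ vertices in $S_t$. Then
$$Z_t-\nu\sim\mathrm{Bi}(N-1-d,\tilde t),\qquad\tilde t=\frac{t-P(S_t\cap\mathcal C)}{1-G}.$$
Here $\nu+N|\tilde t-t|\le C\ell$. Put $\Pi(t)=\mathrm P(\mathrm{Bi}(N-1-d,t)<k)$. Outside the band, $\mathrm P(Z_t<k\mid F)-\Pi(t)$ is negligible. Inside it, the binomial point probabilities are $\widetilde O(k^{-1/2})$, so
$$|\mathrm P(Z_t<k\mid F)-\Pi(t)|\le\widetilde O(k^{-1/2})\,(\nu+N|\tilde t-t|).\tag{14}$$

The shell occupies at most the fraction $m(a_t-a)/(a_tw)$ of the volume of the cap, and likewise of its base. The same holds for probabilities, because the density decreases radially. Weighting by $|F|^2$ multiplies the density of one vertex by at most $C$, by (6) with $j=1$. By (10), the average of $\nu+N|\tilde t-t|$ over facets weighted by $W(F)$ is therefore $\widetilde O(t/\varepsilon)$.

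Integrate (14) over the band and use (12) and Lemma A.2. This gives
$$\mathrm E\widehat V=\int\rho(t)\Pi(t)\,dt+\widetilde O\Big(\frac I{n\varepsilon}\Big).$$
Now $\Pi(t)=\mathrm P(U>t)$ for $U\sim\mathrm{Beta}(k,N-d-k)$. Both $\mathrm E(U-k/N)$ and $\mathrm E(U-k/N)^2$ are $\widetilde O(k/N^2)$. Taylor's formula for $\int_0^U\rho$ at $k/N$ shows that the last integral is $(1+\widetilde O(1/n))I$. Since $n\varepsilon^2\ge n^{1/5}$, (a) follows.

*Step 2: fluctuations.* By the Cauchy–Schwarz inequality,
$$\mathrm E\widehat V^2\le kN\int\mathrm E\big[D(a_t)^2\mathbf 1\{Z_t<k\}\big]\,dt.$$
Expand the square into pairs of facets. Each cap has $h\ge\sqrt{c_0a_t}$, so it covers at most the fraction $1/2-c$ of any centred sphere. Given the pair, the probability of $Z_t<k$ is therefore at most $\mathrm P(\mathrm{Bi}(N-1-2d,ct)<k)$. The integral of this function is at most $Ck/N$. Under the assumption of (b), $\rho$ varies by a bounded factor, so Lemma A.3 proves (b).

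Let $t_1<\dots<t_k$ be the levels of the neighbours. If $d\to\infty$, Lemma A.3 gives
$$\mathrm E\Big|\widehat V-\frac1N\sum_j\rho(t_j)\Big|\le o(1)\int\rho(t)\,\mathrm P(Z_t<k)^{1/2}dt\le o(1)\Big(I+C\rho(k/N)\frac{\sqrt k}N\Big).$$
This is $o(I)$ by (12). Moreover, $\max_j|t_j-j/N|=O_P(n^{-1/2})$, so $N^{-1}\sum_j\rho(t_j)=(1+o_P(1))I$. This proves (c).

*Step 3: adding $x$.* Let $y$ be the $(k+1)$th neighbour and $\beta=\|x\|/\|y\|$. By rotational invariance, adding $\beta y$ instead of $x$ does not change the law of the statistic. The statistic so obtained falls short of the one with $k+1$ neighbours by
$$\sum_F\frac{|F|}d\big[(u^Ty-h)_+-(\beta u^Ty-h)_+\big]\ge0.$$
The integral of the bracket over $u$ is at most $(1-\beta)\|y\|\kappa_{d-1}w^{m-1}$. By (5), this is at most $(1-\beta)(d+1)/w$ times the integral of $(u^Ty-h)_+$.

At level $t$ we have $1-\beta=\widetilde O(t)$. Also $\mathrm P(Z_t=k\mid F)$ is $\widetilde O(k^{-1/2})$ in the band and negligible outside it. As in Step 1, the shortfall has mean $\widetilde O(I/(n\varepsilon))$. Thus (a)–(c) carry over.

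*Step 4: large $k$ and sample depths.* Let $\mathcal V(t)$ be the volume of the hull of the sample points of level at most $t$. Then
$$\mathrm E[\mathcal V(t')-\mathcal V(t)]=(1+\widetilde O(1/n))\int_t^{t'}\rho.$$
The volume added to a fixed polytope is a convex function of the added point. For a point of the ball it is therefore at most the sum of the values at the ends of a diameter through that point. The Efron–Stein inequality, used as in [11], and Lemma A.3 give
$$\operatorname{Var}\mathcal V(t)\le4N\,\mathrm ED(a_t)^2\le C\rho(t)^2/N.$$

Outside an event of negligible probability, the empirical distribution function of the levels is within $\ell/\sqrt n$ of its expectation. Outside another such event, each depth in (A2) is a strictly decreasing function of a quantity $\hat r(z)$ with
$$\big|\hat r(z)-\|z\|\big|\le\ell(1+\|z\|)/\sqrt n\quad\text{for all }z.$$
For the Mahalanobis depth, this holds because the sample mean and covariance matrix have errors $O(\sqrt{\ell/n})$ in norm [14]. For the projection depth, the Vapnik–Chervonenkis inequality [4] bounds the errors of all halfspace probabilities by $O(\sqrt{\ell/n})$. The same bound follows for all projected medians and MADs.

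Hence, for a deterministic $\delta=\widetilde O(n^{-1/2})$,
$$\mathcal V(k/N-\delta)-\mathcal V(\delta)\le\widehat V\le\mathcal V(k/N+\delta)-\mathcal V(-\delta).$$
Adding $x$ increases the upper bound by a term of $L^2$ norm $O(\rho(k/N)/N)$, again by convexity and Lemma A.3. In $L^2$, both bounds are within $\widetilde O(\rho(k/N)/\sqrt n)$ of $I$. By (12) or (13), this is $\widetilde O(I\sqrt n/k)$, which proves (d).

For $d\ge12$ we have $\varepsilon\ge n^{-2/13}$, so (d) implies (a)–(c) for the sample depths. □

### Proofs of the main results

Put $a_1=\|x\|^2$, $a_2=\|x-\Delta e_1\|^2$ and
$$B=\log\Lambda(n_1,a_1)-\log\Lambda(n_2,a_2).$$
For a new observation $X$, the coordinate $X_1$ is independent of $Y=\sum_{j\ge2}X_j^2\sim\chi^2_{d-1}$. Also $a_1-a_2=2\Delta X_1-\Delta^2$. The excess risk is
$$R_{n,k}-R^*=\mathrm E\big[\,|\tanh(Q(X)/2)|\;\mathbf 1\{\widehat c(X)\text{ differs from the Bayes rule}\}\big].\tag{15}$$

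**Proof of Theorem 3.2:** For large $M$, with probability arbitrarily close to one, $|X_1|\le M$ and both $a_i$ are central. There, (11) and Lemma A.4(c) give
$$\log(\widehat V_2/\widehat V_1)=Q(X)-B+o_P(1).$$
By Lemma A.2, $\partial_a\log\Lambda=O(\varepsilon/\sqrt d)$ and $B\sim\tau\varepsilon/(1-\varepsilon)$. Therefore
$$\log(\widehat V_2/\widehat V_1)=\log\frac{f_1(X)}{f_2(X)}+\theta\tau+o_P(1).$$
The log-likelihood ratio has law $N(\pm\Delta^2/2,\Delta^2)$ in the two groups. This gives the limiting rule and (2). The limit equals $R^*$ only for $\theta=1$, that is, for $\varepsilon_\infty=0$.

Finally, let $t_k$ be the level of the $k$th neighbour in the population ordering of the $i$th sample. Then
$$V_i=\int_0^{t_k}\frac{dt}{f(a_t)}\ge\frac{t_k}{f_i(X)},$$
and $k/(n_it_k)=O_P(1)$. Hence $\widehat V_i/V_i=O_P(\Lambda(n_i,a_i))$. This tends to zero if $d\varepsilon\to\infty$. □

**Proof of Proposition 3.3:** In the central range, $n_it_k/k\to1$ in probability. The squared radius grows across the shell by $O_P(k\sqrt d/n)=o_P(1)$. The last integral is therefore $(1+o_P(1))k/(n_if_i(X))$, and $\log(V_2/V_1)=Q(X)+o_P(1)$. □

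**Proof of Theorem 3.1(i):** If the claim fails, there is a sequence with $n\to\infty$, $k/n\to0$ and $R_{n,k}-R^*=o(\varepsilon^2)$. Pass to a subsequence on which $d$ is constant or tends to infinity, and on which $\mu=k\sqrt d/n$ converges in $[0,\infty]$.

*Step 1: reduction to means.* Put $b'=a_1-2\tau$ and $b=a_2$, so that $Q=(b-b')/2$. The variables $\widehat V_1(x)$ and $\widehat V_2(x)$ are independent. Their laws depend only on $b'$ and on $b$, respectively.

On the strip $|b-b'|\le1$, the coordinate $x_1$ is bounded. The map $(x_1,Y)\mapsto(b',b)$ has Jacobian $2\Delta$. Fix $M_0$ so large that $Y\ge d$ on the strip whenever $b\ge d+M_0\sqrt d$. For each fixed $M_1>M_0$, the density of $(b',b)$ is then at least $c/\sqrt d$ on
$$|b-b'|\le1,\qquad M_0\le(b-d)/\sqrt d\le M_1.\tag{16}$$

Let $I_i,\omega_i$ be the quantities (11) for the two groups. On the line $b'=b$,
$$\Gamma(b):=\log(I_1/I_2)=B+\log\Psi(\omega_1)-\log\Psi(\omega_2)+O(1/n).$$
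Suppose that $\mu$ is bounded and that $|\Gamma|\ge c\varepsilon$ on an interval of fixed length at most one within (16). By (4) and (11), all values of $I_1$ and $I_2$ on this interval are comparable. After a common rescaling, Lemma A.4(a,b) verifies the hypotheses of Lemma A.1 with $\delta=c\varepsilon$. So the square of the interval contributes at least $c\varepsilon^2/\sqrt d$ to (15).

It remains to find enough such intervals, that is, to show that the choice of $k$ cannot cancel $B$.

*Step 2: constant $d$.* On the line $b'=b$, up to factors $1+o(1)$ and constants common to both groups,
$$s_i\propto\varepsilon\,e^{b/(d+1)}a_i^{-d/(d+1)},\qquad\omega_i\propto\frac kn\,e^{b/2}a_i^{1-d/2}.$$
Put $A(a)=a^{-d/(d+1)}(d(d-1)+2a)$. Lemma A.2(ii) and $\log\Psi(\omega)\sim\omega/2$ give, locally uniformly,
$$\Gamma(b)=\varepsilon\,G_1(b)+\frac kn\,G_2(b)+o(\varepsilon+k/n),$$
where, for positive constants $c_1,c_2$,
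$$G_1=c_1e^{b/(d+1)}\big(A(b)-A(b+2\tau)\big),\qquad G_2=c_2e^{b/2}\big((b+2\tau)^{1-d/2}-b^{1-d/2}\big).$$
These functions are analytic on $(0,\infty)$. They are linearly independent, since they blow up at different rates as $b\downarrow0$.

Along a subsequence, $\Gamma/(\varepsilon+k/n)$ thus converges to an analytic function that is not identically zero. That function stays away from zero on some interval within (16). Step 1 gives a contradiction.

*Step 3: $d\to\infty$.* Write $b=d+z\sqrt d$. Locally uniformly in $z$, on the whole strip,
$$B\sim\frac{\tau\varepsilon}{1-\varepsilon},\qquad\omega_i\sim c_3\,\mu\,e^{z^2/4}/\pi_i,$$
with an absolute constant $c_3>0$.

If $\mu\to0$, then along a subsequence $\Gamma/(\varepsilon+\mu)$ converges to $c'-c''e^{z^2/4}$ with $(c',c'')\ne(0,0)$. If $\mu$ has a finite positive limit, then along a subsequence $\Gamma$ converges to a continuous function of $z$. That function tends to $-\infty$ as $z\to\infty$, because $\pi_1>\pi_2$.

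In both cases $|\Gamma|\ge c\varepsilon$ on a fixed $z$-interval beyond $M_0$. It contains at least $c\sqrt d$ disjoint unit $b$-intervals. By Step 1, $R_{n,k}-R^*\ge c\varepsilon^2$, a contradiction.

If $\mu\to\infty$, then $I_1/I_2\to0$ uniformly on (16). By Lemma A.4(c), group 1 is chosen there with probability tending to one. This differs from the Bayes rule whenever $b'>b$. So (15) stays away from zero, again a contradiction. □

**Proof of Theorem 3.1(ii):** We may assume that $\varepsilon$ is small, since otherwise a large $C$ suffices. Put $\alpha_i=a_i/(d+1)$. Then
$$\frac Y{d+1}\le\alpha_i\le\frac{Y+(|X_1|+\Delta)^2}{d+1}.$$
For $d\ge30$, the expectations $\mathrm Ee^{12\alpha_i}$ and $\mathrm E\alpha_i^{-12}$ are bounded uniformly in $d$. By Markov's inequality, both $a_i$ lie in the wide range except with probability $O(\varepsilon^2)$.

In the wide range, (13), Lemma A.4(d) and Chebyshev's inequality give
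$$|\log(\widehat V_2/\widehat V_1)-Q+B|\le\varepsilon,$$
except with probability $\widetilde O(n^{-1/3})/\varepsilon^2$. This is $O(\varepsilon^2)$, since $\varepsilon^4\ge n^{-8/31}$.

Integrate (4) from $(n_2,a_2)$ to $(n_1,a_1)$ and use (3). We obtain
$$|B|\le C\varepsilon\,e^{X_1^2/10}\,\Xi,\qquad\Xi=e^{2Y/(d+1)}\Big(1+\frac{d+1}Y\Big)^2,\qquad\mathrm E\,\Xi^2\le C.$$
Outside the exceptional events, a departure from the Bayes rule therefore requires $|Q|\le C\varepsilon e^{X_1^2/10}\Xi$.

On $\{|Q|\le1\}$, the coordinate $X_1$ is bounded. Since $Q$ has a bounded density and is independent of $\Xi$, this part contributes at most $C\varepsilon^2\,\mathrm E\,\Xi^2$ to (15). On $\{|Q|>1\}$, Markov's inequality bounds the contribution by $C\varepsilon^2\,\mathrm Ee^{X_1^2/5}\,\mathrm E\,\Xi^2$. Both are $O(\varepsilon^2)$. □
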